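# Achievability of Omniscient Energy Allocation in Linear Models: A Counterexample and a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines the achievability theorem of Rangarajan, Raich and Hero for estimating a scalar parameter in circular complex Gaussian noise under an average energy constraint. The theorem asserts that the mean-squared error (MSE) of a continuous or threshold design that knows the parameter can be approached by a strategy that does not. We show that it is false, at every signal-to-noise ratio (SNR) and on every parameter interval of positive length. No proof at full strength can therefore exist.

We then give short proofs of what remains true. For a real parameter, one non-adaptive measurement outperforms every omniscient two-step design. In general, a constant level $\eta$ of $\mathrm{MSE}\times\mathrm{SNR}$ can be approached on every bounded parameter set if and only if $\eta\ge 1/2$ for a real parameter, or $\eta\ge1$ for a complex one. Below these levels we find the smallest quadratic penalty for a wrong guess of the parameter that restores the theorem on every bounded set.

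## 1 Introduction

A sensor with a limited energy budget can use its early measurements to decide how much to spend on later ones. Rangarajan, Raich and Hero [1] studied this choice in a linear Gaussian model. Their *omniscient* designs use the true parameter to observe the past noise, and they transmit again only when that noise is large. The reported gains are about 1.67dB with two steps and more than 5dB with fifty. Their main theorem [1, Theorem 7.1], with its two-step version [1, Theorem 12.6], states that such gains can be retained without knowing the parameter.

Our goal was a simpler proof of that theorem. **This goal cannot be met, because the theorem is false.** The proof in [1] averages $n$ independent estimates and takes the MSE of the average to be $1/n$ times the MSE of one estimate [1, (127) and (159)]. This requires unbiased estimates. The estimates in question are biased, and their bias persists as $n\to\infty$. We show that no other strategy repairs the argument, and we replace the statement with a sharp one. Table 1 lists the results.

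| Statement (scalar parameter) | Status | Where |
|---|---|---|
| Every continuous or threshold omniscient design can be matched | False on any set with at least two points | Theorem 4.3 |
| Every two-step omniscient design can be matched, for a real parameter | True, with one measurement | Theorem 3.1 |
| A constant level $\eta$ can be approached on every bounded set | True iff $\eta\ge1/2$ (real) or $\eta\ge1$ (complex) | Theorem 5.1 |
| The averaging procedure of [1] attains the two-step optimum | False whenever the guess is wrong | Section 6 |

Table 1: Summary of results. The level $\eta$ is a value of $\mathrm{MSE}\times\mathrm{SNR}$.

Note: Equation and theorem numbers in citations of [1] refer to the manuscript of February 27, 2007. We do not dispute the gains reported there for designs that know the parameter.

### 1.1 Related Work - Adaptive Sensing

We know of no other proof of the theorem of [1], and of no earlier correction. Limits on adaptive sensing of sparse signals were established by Arias-Castro, Candès and Davenport [2] and by Castro [3]. As in those papers, we use the energy budget to bound the divergence between two parameter values. We combine this with Le Cam's two-point method and the standard Jensen bound on the Hellinger affinity [4, Ch. 2].

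The omniscient designs in our counterexample belong to the threshold family of [1]. Our choice of their energies comes from time inversion of Brownian motion [5]. The analysis uses recurrence of planar random walk [6], for which we include the classical last-exit argument.

### 1.2 Related Work - Sequential Estimation

Wolfowitz [7] and Hodges and Lehmann [8] showed that sequential sampling does not improve the minimax risk for an unrestricted normal mean. These are the closest earlier results, and the case $c=0$ of our Theorem 5.1 is essentially their conclusion in the present model. We use the van Trees inequality [9] with its usual integration-by-parts proof and the familiar squared-cosine prior; see [10, 11] for modern treatments. The optimality of linear shrinkage in Gaussian bias-variance trade-offs is also known [12, 13], as is the bias caused by data-dependent stopping [14, 15]. Our contribution is to use these tools to refute and correct the theorem of [1].

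Section 2 states the model and the claim. Section 3 proves the two-step case for a real parameter, and Section 4 gives the counterexample. Section 5 contains the corrected theorem. Section 6 finds the true limit of the averaging procedure. Two calculations are deferred to the appendices.

## 2 Problem Statement

Vectors and matrices are written in boldface, $(\cdot)^H$ is the conjugate transpose, and $I(\cdot)$ is an indicator. The model of [1] is $\mathbf y_i=\mathbf H\mathbf x_i\theta_1+\mathbf n_i$, with a known matrix $\mathbf H\neq\mathbf 0$, independent $\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$ noise vectors, and average energy budget $E_0$. Let $\lambda$ be the largest eigenvalue of $\mathbf H^H\mathbf H$, let $\mathbf v$ be a corresponding unit eigenvector, and put $\mathrm{SNR}_0=\lambda E_0/\sigma^2$.

We divide $\mathbf y_i$ by $\sigma$, $\mathbf H$ by $\sqrt\lambda$ and $\mathbf x_i$ by $\sqrt{E_0}$, and set $\theta=\sqrt{\mathrm{SNR}_0}\,\theta_1$. The model becomes

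$$\mathbf y_i=\mathbf b_i\theta+\mathbf n_i,\qquad \mathbf b_i=\mathbf H\mathbf x_i,\qquad \mathbf n_i\sim\mathcal{CN}(\mathbf 0,\mathbf I),\qquad i=1,\dots,N,\tag{1}$$

where $\|\mathbf b_i\|\le\|\mathbf x_i\|$ and $\|\mathbf H\mathbf v\|=1$. The energy constraint is

$$\mathrm E_\theta\sum_{i}\|\mathbf x_i\|^2\le1.\tag{2}$$

The *risk* of an estimator $T$ is $R(\theta)=\mathrm E_\theta|T-\theta|^2$. In the original units this is $\mathrm{MSE}\times\mathrm{SNR}_0$. We write

$$Q=\sum_i\|\mathbf b_i\|^2,\qquad M=\sum_i\mathbf b_i^H(\mathbf y_i-\mathbf b_i\theta),\qquad W_i=(\mathbf H\mathbf v)^H\mathbf n_i.$$

The sums over the first $k$ steps are denoted by $Q_k$ and $M_k$. The $W_i$ are independent $\mathcal{CN}(0,1)$ variables.

An **omniscient design** $\mathcal S$ chooses $\mathbf x_i$ as a measurable function of $\mathbf y_1,\dots,\mathbf y_{i-1}$ and $\theta$, subject to (2) and $Q>0$. As in [1], it is scored with the estimator $\hat\theta=Q^{-1}\sum_i\mathbf b_i^H\mathbf y_i$, so its risk is

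$$\eta(\mathcal S)=\mathrm E_\theta|M/Q|^2.\tag{3}$$

The *threshold designs* of [1, (41)–(42)] are

$$\mathbf x_1=A_1\mathbf v,\qquad \mathbf x_i=A_i\mathbf v\,I\big(|M_{i-1}|^2/Q_{i-1}\ge\rho_i\big)\quad(i\ge2),\tag{4}$$

with constants $A_i,\rho_i$. Their risk does not depend on $\theta$.

A **parameter independent strategy** takes any finite number of steps and chooses its inputs and its estimator $T$ without using $\theta$. It may use an independent random seed, which we count as part of the data.

The main theorem of [1] asserts the following. We take the quantifiers from its proof [1, (165)–(170)].

> **Claim [1, Theorem 7.1].** Let $\mathcal S$ be an omniscient design that is continuous in the observations or has the form (4). For every bounded real interval $\Theta$ and every $\varepsilon>0$, some parameter independent strategy satisfies (2) and $R(\theta)\le\eta(\mathcal S)+\varepsilon$ for all $\theta\in\Theta$.

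We need two elementary facts about a parameter independent strategy. First, given the past, $\mathbf b_i^H\mathbf n_i$ is $\mathcal{CN}(0,\|\mathbf b_i\|^2)$. If $\mathrm E_\theta Q<\infty$, orthogonality of martingale increments gives

$$\mathrm E_\theta M=0,\qquad \mathrm E_\theta(\mathrm{Re}\,M)^2=\mathrm E_\theta(\mathrm{Im}\,M)^2=\tfrac12\mathrm E_\theta Q.\tag{5}$$

Under (2) we have $\mathrm E_\theta Q\le1$.

Second, the data have density $p_\theta=\mathrm{const}\cdot\exp(-\sum_i\|\mathbf y_i-\mathbf b_i\theta\|^2)$ with respect to Lebesgue measure times the law of the seed. Each $\mathbf b_i$ is a function of the data alone. Expanding the squares gives

$$p_{\theta+z}/p_\theta=\exp\big(2\,\mathrm{Re}(\bar zM)-|z|^2Q\big),\qquad z\in\mathbb C.\tag{6}$$

### 2.1 Non-adaptive strategy

Transmit the single pulse $\mathbf x_1=\mathbf v$ and form

$$Z=(\mathbf H\mathbf v)^H\mathbf y_1=\theta+W_1.\tag{7}$$

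The estimator $Z$ has risk $1$, which is the benchmark in [1]. If $\theta$ is real, as in the Claim, the maximum likelihood estimator is $\mathrm{Re}\,Z$, and its risk is $1/2$. Splitting the energy among many equal pulses gives a statistic with the same law, so any peak power limit can also be met.

## 3 Achievability of Two-step Designs

For two steps the Claim holds, and it needs no continuity, no bound on the parameter and no limiting procedure.

**Theorem 3.1.** *Every two-step omniscient design has $\eta(\mathcal S)>1/2$ at every $\theta$. Hence, for all real $\theta$, the single-measurement estimator $\mathrm{Re}\,Z$ has smaller risk than every such design.*

*Proof.* Fix $\theta$ and write $\mathbf b_1=\|\mathbf b_1\|\mathbf e$ with $\mathbf e$ a unit vector. Then $X=|\mathbf e^H\mathbf n_1|^2$ is exponential with mean $1$. Since $\mathbf b_2$ is determined by $\mathbf n_1$,

$$\mathrm E\big[|M/Q|^2\,\big|\,\mathbf n_1\big]=\frac{\|\mathbf b_1\|^2X+\|\mathbf b_2\|^2}{Q^2}\ge\frac{\min(X,1)}{Q}.$$

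By the Cauchy–Schwarz inequality and $\mathrm EQ\le1$,

$$\sqrt{\eta(\mathcal S)}\ge\mathrm E\sqrt{\min(X,1)}=\int_0^1e^{-t^2}dt\ge1-\frac13+\frac1{10}-\frac1{42}=\frac{26}{35}>\frac1{\sqrt2}.\qquad\square$$

In particular, the optimal two-step risk $\eta^*\approx0.68$ of [1] is attained exactly, for all real $\theta$, by one pulse of energy $1/(2\eta^*)<1$. This gain comes entirely from discarding the imaginary part of the noise. Section 5 shows that for complex $\theta$ the level $\eta^*$ cannot be approached on large parameter sets.

## 4 Failure of Achievability for N-step Designs

We show that omniscient designs can have arbitrarily small risk, whereas a parameter independent strategy cannot be arbitrarily accurate at two different points.

### 4.1 Omniscient designs with small risk

The idea is to stop as soon as the error is small. We choose the energies so that the successive errors, read backwards, form a planar random walk.

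**Lemma 4.1.** *For every $\gamma>0$ there is a threshold design (4) with total energy at most $1$ on every realization and with $\eta(\mathcal S)<\gamma$. There is also a continuous design with these properties.*

*Proof.* Fix $r>0$ with $r^2<\gamma$. Put $t_0=0$ and, for $1\le i\le N$,

$$t_i=\frac1{N+1-i},\qquad A_i=\sqrt{t_i-t_{i-1}},\qquad\rho_i=r^2t_{i-1}.$$

The total energy is at most $t_N=1$. The thresholds increase, so a design that skips one step skips all later steps. If the first $i$ pulses have been sent, the error is

$$e_i=\frac1{t_i}\sum_{j\le i}A_jW_j,$$

and the test in (4) for the next pulse reads $|e_i|\ge r$. The final error is thus the first $e_i$ of modulus less than $r$, or $e_N$ if there is none.

The variables $e_1,\dots,e_N$ are jointly circular Gaussian, with

$$\mathrm E[e_i\bar e_l]=\frac{\min(t_i,t_l)}{t_it_l}=\min(N+1-i,\;N+1-l).$$

So $(e_N,\dots,e_1)$ has the law of $(B_1,\dots,B_N)$, where $B$ is a random walk from $0$ with $\mathcal{CN}(0,1)$ steps. Let $G_N$ be the event that $|B_j|\ge r$ for all $1\le j\le N$. Since $\mathrm E|B_1|^4=2$,

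$$\eta(\mathcal S)\le r^2+\mathrm E\big[|B_1|^2I(G_N)\big]\le r^2+\sqrt{2P(G_N)}.\tag{8}$$

For $1\le k\le N$ consider the event

$$F_k=\big\{|B_k|<r/2,\ \text{ and }\ |B_{k+j}-B_k|\ge r\text{ for all }1\le j\le N\big\}.$$

These events are disjoint: if $F_k$ and $F_l$ held with $k<l$, then $|B_l-B_k|$ would be both less than $r$ and at least $r$. By independence of the increments,

$$1\ge\sum_{k=1}^NP(F_k)=P(G_N)\sum_{k=1}^N\big(1-e^{-r^2/(4k)}\big).$$

The last sum diverges as $N\to\infty$, so $P(G_N)\to0$. By (8), $\eta(\mathcal S)<\gamma$ for large $N$.

For a continuous design, fix such an $N$ and take $\mathbf x_i=A_i\mathbf v\prod_{j<i}\phi_m(|M_j/Q_j|)$. Here $\phi_m$ is continuous and nondecreasing, equal to $0$ on $[0,r]$ and to $1$ on $[r+1/m,\infty)$. Almost surely no $|e_j|$ equals $r$, and then these inputs agree with the threshold inputs for all large $m$. The error is at most $\sum_j|W_j|/t_1$ in modulus, so the risks converge as $m\to\infty$ by dominated convergence. $\square$

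### 4.2 Lower bound for parameter independent strategies

**Lemma 4.2.** *Let $\delta=|\theta'-\theta|$. A parameter independent strategy whose average energy at $\theta$ is at most $\mathcal E<\infty$ satisfies*

$$\sqrt{R(\theta)}+\sqrt{R(\theta')}\ge\delta\,e^{-\mathcal E\delta^2/2}.$$

*Proof.* Put $z=\theta'-\theta$. By (6), Jensen's inequality and (5),

$$\int\sqrt{p_\theta p_{\theta'}}=\mathrm E_\theta\exp\big(\mathrm{Re}(\bar zM)-\delta^2Q/2\big)\ge e^{-\mathcal E\delta^2/2}.$$

By the triangle and Cauchy–Schwarz inequalities,

$$\delta\int\sqrt{p_\theta p_{\theta'}}\le\int\big(|T-\theta|+|T-\theta'|\big)\sqrt{p_\theta p_{\theta'}}\le\sqrt{R(\theta)}+\sqrt{R(\theta')}.\qquad\square$$

**Theorem 4.3.** *Let $\theta\ne\theta'$, $\delta=|\theta'-\theta|$ and $\gamma=\delta^2e^{-\delta^2}/8$. There are omniscient designs, both threshold and continuous, whose risk is less than $\gamma$ at every parameter value. Every parameter independent strategy that satisfies (2) at $\theta$ has*

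$$\max\{R(\theta),R(\theta')\}\ge2\gamma.$$

*Hence the Claim fails on every interval of positive length, at every $\mathrm{SNR}_0>0$.*

*Proof.* Apply Lemma 4.1, and Lemma 4.2 with $\mathcal E=1$. $\square$

Only two parameter values are involved. The Claim therefore remains false if we ask only for a sequence of strategies whose risks converge pointwise. Lemma 4.2 also shows that it remains false if the strategies are allowed any fixed multiple of the energy budget.

## 5 Corrected Achievability Theorem

Let the parameter range over $\mathbb F=\mathbb R$ or $\mathbb C$, of real dimension $d=1$ or $2$. The construction in [1] replaces $\theta$ by a guess $\theta_g$. The next theorem gives the exact quadratic price of a wrong guess.

**Theorem 5.1.** *Let $\theta_g\in\mathbb F$, and let $\eta,c\ge0$ be constants. The following are equivalent.*

1. *$\sqrt{2\eta/d}+\sqrt c\ge1$.*
2. *Some estimator based on the single measurement (7) has $R(\theta)\le\eta+c|\theta-\theta_g|^2$ for all $\theta\in\mathbb F$.*
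3. *For every bounded $\Theta\subset\mathbb F$ and every $\varepsilon>0$, some parameter independent strategy satisfies (2) and $R(\theta)\le\eta+c|\theta-\theta_g|^2+\varepsilon$ for all $\theta\in\Theta$.*

Taking $c=0$, an omniscient design of constant risk $\eta$ can be matched on every bounded set exactly when $\eta\ge d/2$. For smaller $\eta$, the least possible coefficient is $c=(1-\sqrt{2\eta/d})^2$.

We use the following form of the van Trees inequality, proved in Appendix 8.

**Lemma 5.2.** *Let $f\in C^1[a,b]$ be real, with $f(a)=f(b)=0$ and $\int f^2=1$. Put $J=4\int(f')^2$. Let $\mu$ be the law on $\mathbb F$ whose $d$ real coordinates are independent with density $f^2$. Every parameter independent strategy that satisfies (2) on $[a,b]^d$ has*

$$\int R\,d\mu\ge\frac d{2+J}.$$

*Proof of Theorem 5.1.* Replacing $\mathbf y_i$ by $\mathbf y_i-\mathbf b_i\theta_g$, we may assume $\theta_g=0$.

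$1\Rightarrow2$. Let $\kappa=\min(1,\sqrt{2\eta/d})$. Use $T=\kappa\,\mathrm{Re}\,Z$ if $d=1$ and $T=\kappa Z$ if $d=2$. Then

$$R(\theta)=\kappa^2d/2+(1-\kappa)^2|\theta|^2,\tag{9}$$

which is at most $\eta+c|\theta|^2$.

$2\Rightarrow3$ is immediate.

$3\Rightarrow1$. For any $f$ as in Lemma 5.2, take $\Theta=[a,b]^d$, integrate the risk bound against $\mu$, and let $\varepsilon\to0$. This gives

$$\eta+cd\int u^2f(u)^2\,du\ge\frac d{2+J}.$$

Fix $t>0$. Take $f$ proportional to $e^{-u^2/(2t)}\cos(\pi u/(2m))$ on $[-m,m]$, and let $m\to\infty$. By dominated convergence, $\int u^2f^2\to t/2$ and $J\to2/t$. Hence

$$\frac{2\eta}d\ge\frac t{1+t}-ct.$$

If $0<c<1$, the choice $t=c^{-1/2}-1$ makes the right side $(1-\sqrt c)^2$. If $c=0$, let $t\to\infty$. If $c\ge1$, there is nothing to prove. $\square$

### 5.1 A fixed parameter range

The same argument bounds the best performance on one given set.

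**Corollary 5.3.** *Let $\Theta$ be a real interval of length $L>0$ ($d=1$) or an axis-parallel complex square of side $L$ ($d=2$). Let $R^*$ be the infimum of $\sup_\Theta R$ over parameter independent strategies that satisfy (2) on $\Theta$. Then*

$$\frac d{2+4\pi^2/L^2}\le R^*\le\frac d{2+4/L^2}.$$

*Proof.* Center $\Theta$ at $0$. For the lower bound, apply Lemma 5.2 with $f(u)=\sqrt{2/\ell}\cos(\pi u/\ell)$ on $[-\ell/2,\ell/2]$, for which $J=4\pi^2/\ell^2$, and let $\ell\uparrow L$. For the upper bound, use (9) with $\kappa=L^2/(L^2+2)$ and $|\theta|^2\le dL^2/4$. $\square$

For a real parameter $\theta_1\in[\theta_{\min},\theta_{\max}]$ we have $L=\sqrt{\mathrm{SNR}_0}\,(\theta_{\max}-\theta_{\min})$. If $L\ge6$, then $R^*>0.32>10^{-1/2}$, which excludes a 5dB gain over the whole interval. For a complex parameter and $L\ge7$, we get $R^*>0.71$, which excludes the two-step level $0.68$.

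## 6 Performance of the Averaging Procedure

We now find what the construction of [1] achieves. Consider an omniscient design $\mathbf x_i=a_i(W_1,\dots,W_{i-1})\mathbf v$ with real amplitudes that satisfy the following conditions:

- *Nonzero first pulse:* $a_1\ne0$.
- *Linear growth:* $|a_i|\le C(1+\sum_{j<i}|W_j|)$ for some constant $C$.
- *Phase invariance:* $a_i$ is unchanged when all the $W_j$ are multiplied by the same complex number of modulus $1$.

Threshold designs satisfy these conditions. So does the optimal two-step design of [1]. There $a_2^2=a_1^2(g-1)$, where $g$ is a function of $|W_1|$. By [1, (22)], either $g=1$ or $g\ge1$ solves $\gamma'g^3=g+2|W_1|^2-2$ for a constant $\gamma'>0$. In the latter case $\gamma'g^2\le1+2|W_1|^2$, which gives the growth condition.

The *averaging procedure* runs $n$ independent copies of the design with amplitudes divided by $\sqrt n$. It computes the noise residuals with $\theta_g$ in place of $\theta$, and it returns the mean of the $n$ estimates $\hat\theta$.

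**Proposition 6.1.** *For a design satisfying the three conditions, let $\eta=\mathrm E|M/Q|^2$ and $s=\mathrm E[|M|^2/Q]$. Then $0\le s\le\sqrt\eta$, and for each $\theta$ the risk of the averaging procedure satisfies*

$$\lim_{n\to\infty}R_n(\theta)=\eta+(1-s)^2|\theta-\theta_g|^2.\tag{10}$$

*Proof.* See Appendix 9. $\square$

The second term in (10) is the squared bias omitted in [1]. If $\eta<1$, it is at least $(1-\sqrt\eta)^2|\theta-\theta_g|^2$. The single-measurement estimator $\theta_g+\sqrt\eta\,(Z-\theta_g)$ is then at least as good as the limit (10) at every $\theta$.

In [1] the energies are further divided by $1+\epsilon$. This multiplies the first term of (10) by $1+\epsilon$ and leaves the second unchanged. Since $\eta^*<1$, the conclusion of [1, Theorem 12.6] fails for every $\theta\ne\theta_g$.

As an example, take the two-step threshold design with threshold $\rho$ and $\beta=A_1^2/(A_1^2+A_2^2)$. With $X=|W_1|^2$,

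$$s=1-(1-\beta)\,\mathrm E\big[(X-1)I(X\ge\rho)\big]=1-(1-\beta)\rho e^{-\rho}.$$

For the values $\beta\approx0.37$ and $\rho\approx0.675$ of [1], the limit (10) is approximately $0.714+0.047|\theta-\theta_g|^2$. This exceeds the non-adaptive benchmark once $|\theta-\theta_g|$ is larger than about $2.5$.

## 7 Conclusions

The achievability theorem of [1] is false. Omniscient designs have arbitrarily small risk, while parameter independent strategies obey a two-point lower bound. The two-step case holds for a real parameter, through a single non-adaptive measurement. For a real or complex scalar parameter, Theorem 5.1 gives the sharp quadratic correction that is valid on all bounded sets, and one measurement again suffices. On a fixed bounded set we have only the two bounds of Corollary 5.3, which leave room for some gain from adaptivity.

## 8 Appendix: Proof of Lemma 5.2

Write $u=\mathrm{Re}\,\theta$ and $U=\mathrm{Re}\,T$. Hold $\mathrm{Im}\,\theta$ fixed, at $0$ if $d=1$ and in $[a,b]$ if $d=2$. We show that

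$$K:=\int_a^b\mathrm E_\theta(U-u)^2\,f(u)^2\,du\ge\frac1{2+J}.\tag{11}$$

We may assume $K<\infty$. By (6), $\partial_up_\theta=2(\mathrm{Re}\,M)\,p_\theta$. Therefore

$$\partial_u(p_\theta f^2)=p_\theta fD,\qquad D=2f\,\mathrm{Re}\,M+2f'.$$

By (5) and (2),

$$\int_a^b\mathrm E_\theta D^2\,du=\int_a^b\big(2f^2\,\mathrm E_\theta Q+4(f')^2\big)\,du\le2+J.$$

For fixed data, $p_\theta$ is smooth in $u$, and $f$ vanishes at both endpoints. Integration by parts gives

$$\int_a^b(U-u)\,p_\theta fD\,du=\int_a^bp_\theta f^2\,du.$$

Integrating over the data and applying the Cauchy–Schwarz inequality, we obtain

$$1=\int_a^b\mathrm E_\theta\big[(U-u)fD\big]\,du\le\sqrt{K(2+J)}.$$

The same bound holds for the absolute value of the integrand, which justifies the use of Fubini's theorem. This proves (11), and hence the lemma for $d=1$.

For $d=2$, average (11) over $\mathrm{Im}\,\theta$ with density $f^2$. Repeat the argument with the real and imaginary parts exchanged, and add the two bounds. $\square$

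## 9 Appendix: Proof of Proposition 6.1

The martingale identity (5) also holds for the omniscient design, so $\mathrm E|M|^2=\mathrm EQ\le1$. The Cauchy–Schwarz inequality gives $s^2\le\eta\,\mathrm E|M|^2\le\eta$.

By translation, take $\theta_g=0$, and put $z=\theta/\sqrt n$. Within one copy, the residuals are

$$Y_i=a_i(Y_1,\dots,Y_{i-1})\,z+W_i,$$

and the estimate is $\sqrt n\,V$, where $V=\sum_ia_iY_i/\sum_ia_i^2$. Thus $V$ is the output of one fixed parameter independent strategy, run at the parameter value $z$. At $z=0$ it equals the omniscient error $M/Q$. The mean of $n$ independent copies of $\sqrt n\,V$ has risk

$$R_n(\theta)=\mathrm E_z|V|^2-|\mathrm E_zV|^2+\big|\sqrt n\,\mathrm E_zV-\theta\big|^2.\tag{12}$$

By (6), expectations at $z$ are expectations at $0$ weighted by

$$\Lambda_z=\exp\big(\bar zM+z\bar M-|z|^2Q\big).$$

Let $\|W\|^2=\sum_i|W_i|^2$. At the parameter value $0$ we have $Q\ge a_1^2$, and the growth condition gives $|M|+Q\le C'(1+\|W\|^2)$ for some constant $C'$. For $|z|\le1/(4C')$, the variables $V\Lambda_z$ and $|V|^2\Lambda_z$, together with their derivatives in $\mathrm{Re}\,z$ and $\mathrm{Im}\,z$, are therefore bounded by a fixed polynomial in $\|W\|$ times $e^{\|W\|^2/2}$. This bound is integrable, so we may take limits and differentiate under the expectation. As $z\to0$ we get $\mathrm E_z|V|^2\to\eta$ and

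$$\mathrm E_zV=\mathrm E_0\frac MQ+\bar z\,\mathrm E_0\frac{M^2}Q+z\,\mathrm E_0\frac{|M|^2}Q+o(|z|).$$

A common rotation of the $W_i$ preserves their law, fixes $Q$ and rotates $M$. The first two expectations on the right therefore vanish, and $\mathrm E_zV=sz+o(|z|)$. Substituting in (12) gives (10). $\square$
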